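\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Po}{\mathsf{P}}
\newcommand{\alg}{\mathcal{A}}

\title{Sublinear Sensitivity from Marginal Gains in\\ Monotone Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well a monotone submodular function can be maximized under a cardinality constraint $k$ by an algorithm that reads marginal gains and has sublinear worst-case sensitivity. The answer depends on the size $n$ of the ground set. For $k=\Omega(n)$ the optimal ratio is $2-\sqrt2\approx0.586$. For unrestricted $n$, an algorithm that reads all marginal gains at $\mathrm{poly}(k,\log n)$ sets cannot beat $3-\sqrt6\approx0.551$ without sensitivity $\Omega(k/\log k)$. We give a polynomial-time algorithm with sensitivity $k^{1-\Omega(1)}$, independent of $n$. Its ratio is $3-\sqrt6-\eps$ if the constraint is imposed in expectation, and $0.542$ if it is imposed on every output.
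\end{abstract}

\section{Introduction}
Choosing $k$ out of $n$ elements to maximize a monotone submodular function is a basic model for recommendation, summarization and sensor placement. The greedy algorithm achieves the ratio $1-1/\ee$~\cite{NWF}, which is optimal for polynomially many queries~\cite{NW}. Neither statement says how the solution reacts when an element leaves the ground set.

McMeel and Yoshida~\cite{MY} measured this reaction by the \emph{sensitivity}, the largest expected change in the output caused by one deletion. They studied sequential algorithms, whose decisions are based on the current list of marginal gains, and showed that several families of them have sensitivity $\Omega(k)$. Their positive result needs small curvature and $k=\Omega(n)$. They asked whether any constant-factor algorithm has non-trivial sensitivity, and suggested trying continuous algorithms.

Their results suggest a sharper question. Suppose that an algorithm may read the list of marginal gains at polynomially many sets and use these lists in any way. What is the best ratio compatible with sublinear sensitivity, and is the regime $k=\Omega(n)$ really easier? Without a stability requirement it is not, since $1-1/\ee+\eps$ is already hard for $n=O_\eps(k)$. We show that with one it is.

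\subsection{Our Contributions}
A \emph{marginal query} returns the gains of all elements with respect to one set. A sequential algorithm makes $k$ such queries, whatever its decision rule, and continuous greedy can be run with $\mathrm{poly}(k,\log n)$ of them.

We first show that an algorithm with $\mathrm{poly}(k,\log n)$ marginal queries and a ratio above $3-\sqrt6$ has sensitivity $\Omega(k/\log k)$. The construction also applies to all algorithms with $\mathrm{poly}(n)$ queries. These have sensitivity $\Omega(\sqrt k)$ above $3-\sqrt6$, and $\Omega(k)$ above $15/26\approx0.577$. All three bounds hold even if the output has size at most $k$ only in expectation.

We then give a polynomial-time algorithm with $\mathrm{poly}(k,\log n)$ marginal queries and sensitivity $O(k^{1-\gamma})$ for a constant $\gamma>0$. When the constraint is imposed in expectation its ratio is $3-\sqrt6-\eps$, so in that setting the threshold for sensitivity $k^{1-\Omega(1)}$ is exactly $3-\sqrt6$. When every output must be feasible its ratio is $0.542$. This answers the question of~\cite{MY} positively, but it leaves a gap of less than $0.009$, which we do not close.

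Finally, for $k=\Omega(n)$ the algorithm achieves $2-\sqrt2-\eps$ with sensitivity $O(\log k)$, and this ratio is optimal. As $15/26<2-\sqrt2$, large ground sets are strictly harder in the usual value oracle model as well.

The constant $3-\sqrt6$ arises from three kinds of elements. \emph{Plentiful} elements can be sampled from a large pool, so a deletion rarely affects them. \emph{Scarce} elements have few substitutes and must be selected smoothly. A few \emph{heavy} elements may carry much of the value. In our hard instances, a stable algorithm has to choose each kind without regard to the later kinds. Our algorithm chooses them in the same way. When $k=\Omega(n)$, the first kind is absent.

\subsection{Related Work}
The sensitivity of combinatorial algorithms was first studied, in its average form, by Varma and Yoshida~\cite{VY}. Fleming and Yoshida~\cite{FY} and Yoshida and Zhang~\cite{YZ} proved lower bounds for approximation algorithms. The latter obtain $\Omega(k)$ for maximum coverage at ratios close to $1$, under deletion of an item of the universe.

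The closest work concerns \emph{consistent} maximization, where elements arrive online and the solution may change only a little per arrival, but may depend on the history. D\"utting et al.~\cite{Cost} reduced this to finding solutions that are robust to added elements, and showed that the threshold is $2/3$ with unlimited computation. Fu, Zhang and Tao~\cite{FZT} showed that it is $2-\sqrt2$ with polynomially many queries. Their algorithm works for every $n$, so our bounds separate sensitivity from consistency. Our warm-up is their lower bound in the form we need. Its shape goes back to~\cite{HKMY}, and its hiding technique to Vondr\'ak~\cite{Von}. The case $y=0$ of our Lemma~\ref{lem:cert} is essentially their price inequality.

We also borrow several general ideas. Instances that reveal the optimum layer by layer appear in~\cite{FNSZ}, and our argument that a stable output cannot match a random key is the one by which stability implies generalization~\cite{BE}. Our potentials are non-oblivious in the sense of Filmus and Ward~\cite{FW}. Sampling from a pool of best elements comes from randomized greedy~\cite{BFNS}, and keeping such pools comes from deletion-robust summaries~\cite{KZK}.

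\subsection{Organization}
Section~\ref{sec:pre} fixes notation. Section~\ref{sec:warm} proves hardness for $k=\Omega(n)$, and Section~\ref{sec:hard} proves it in general. Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:con} concludes. Deferred proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}
We write $|x|$ for the $\ell_1$ norm of a vector, and $t_+=\max\{t,0\}$. In proofs, $1/\eps$ is a large integer and $k$ is large in terms of $\eps$. We prove statements with error $O(\eps)$ and rescale $\eps$ afterwards. Constants that depend on $\eps$ are marked by a subscript. Ties are broken by a fixed order on the elements.

\subsection{Submodular Functions}
An input is a monotone submodular function $f\colon2^E\to\mathbb R_+$ with $f(\emptyset)=0$. Let $f_S(T)=f(S\cup T)-f(S)$ and $\OPT=\max_{|S|\le k}f(S)$. If $|S|>k$, a random $k$-subset of $S$ has expected value at least $kf(S)/|S|$. Hence $f(S)\le\max\{1,|S|/k\}\OPT$.

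For $x\in\mathbb R_+^E$, the random set $\Po(x)$ contains each $e$ independently with probability $1-\ee^{-x_e}$. The union of independent copies of $\Po(x)$ and $\Po(x')$ is distributed as $\Po(x+x')$. We put $\hat f(x)=\E f(\Po(x))$. Then
\[
\partial_e\hat f(x)=\E f_{\Po(x)}(e),\qquad
\partial_e\hat f(x+t1_e)=\ee^{-t}\partial_e\hat f(x),
\]
and $\hat f(x)\le\min\{|x|,1+|x|/k\}\OPT$. The gradient is non-increasing in every coordinate, so $\hat f$ is concave along non-negative directions.

For $M\ge0$, the \emph{truncation} of $f$ is $f^M(S)=\min_{T\subseteq S}\{f(T)+M|S\setminus T|\}$. It is monotone submodular, is at most $f$, has marginals at most $M$, and can be evaluated in polynomial time by submodular minimization~\cite{Sch}. It commutes with deleting elements. Moreover,
\begin{equation}\label{eq:trunc}
f^M(S+e)-f^M(S)\ge\min\{M,f_S(e)\}.
\end{equation}
Indeed, let $e\notin S$ and let $T$ attain $f^M(S+e)$. The left side is at least $M$ if $e\notin T$, and at least $f_{T-e}(e)\ge f_S(e)$ otherwise.

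\subsection{Sensitivity}
Let $f^{\setminus e}$ be the restriction of $f$ to $E\setminus\{e\}$. For two random sets, $d_{\mathrm{EM}}$ is the minimum of $\E|S\bigtriangleup S'|$ over all couplings.

\begin{definition}[\cite{MY}]
For a fixed $k$, the \emph{sensitivity} of an algorithm $\alg$ is the supremum of $d_{\mathrm{EM}}(\alg(f),\alg(f^{\setminus e}))$ over its inputs $f$ and elements $e$.
\end{definition}

\begin{definition}
A \emph{marginal query} at $S$ returns $f(S)$ and $f_S(e)$ for all $e\in E$. An algorithm is \emph{strict} if $|\alg(f)|\le k$ always, and \emph{relaxed} if $\E|\alg(f)|\le k$. It has \emph{ratio} $c$ if $\E f(\alg(f))\ge c\cdot\OPT$ for every input.
\end{definition}

A marginal query answers a value query, and strict algorithms are relaxed. Our lower bounds therefore cover the usual model.

\section{Small Ground Sets: A Warm-up}\label{sec:warm}
In this section we prove the following, and develop the tools for the general case along the way.

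\begin{theorem}[cf.~\cite{FZT}]\label{thm:warm}
For every $\eps>0$ there is $\delta>0$ such that the following holds for large $k$. A relaxed algorithm for inputs with $n\le k/\delta$ that makes at most $2^{\delta k}$ marginal queries and has ratio $2-\sqrt2+\eps$ has sensitivity at least $\delta k$.
\end{theorem}

All our instances contain one heavy element $r$, which we use through the next lemma.

\begin{lemma}\label{lem:plant}
Let $f_0$ be an input on $E$. Let $f$ be a random input on $E+r$ with values $O(1)$ and with $f(e)=O(1/k)$ for $e\in E$. Suppose that each fixed marginal query distinguishes $f^{\setminus r}$ from $f_0$ with probability at most $\theta$. If $\alg$ makes at most $\eps/\theta$ queries and has sensitivity at most $\eps k$, then
\[
\E f(\alg(f))\le\E f(S_0+r)+O(\eps),
\]
where $S_0\sim\alg(f_0)$ is independent of $f$.
\end{lemma}
\begin{proof}
Run $\alg$ on $f_0$ and on $f^{\setminus r}$ with the same random bits. By a union bound over the queries of the first run, the outputs differ with probability at most $\eps$. Passing from $f^{\setminus r}$ to $f$ adds at most $\eps k$ elements in expectation, and each one other than $r$ is worth $O(1/k)$.
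\end{proof}

We call a continuous, piecewise smooth function of several variables a \emph{deficit} if it is non-increasing and each partial derivative is non-decreasing in every variable. If the variables are positive multiples of $|S\cap E_j|$ for disjoint sets $E_j$, then a constant minus a deficit is monotone submodular in $S$.

\begin{definition}
A \emph{profile} consists of a number $\alpha\in(0,1]$ and convex, continuously differentiable, piecewise quadratic functions $p,W\colon\mathbb R_+\to\mathbb R_+$ that vanish for large arguments. With $H=p+W$, we require that $W''$ and $H''$ are non-increasing, $H''\le1$, and $-H'\ge p$.
\end{definition}

Given a profile, define for $\omega\ge0$ and $y,\rho\in[0,1]$
\[
\Psi(\omega,y,\rho)=H(\omega+\min\{y,\alpha\})-(y-\alpha)_+\,p(\omega+\alpha)-\rho\,W(\omega+\alpha).
\]
Note that $\Psi(\omega,y,0)=H(\omega+y)$ for $y\le\alpha$, and that $\Psi(\omega,1,1)=\alpha p(\omega+\alpha)$. The next claim is proved in Appendix~\ref{app}.

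\begin{claim}\label{cl:psi}
$\Psi$ is a deficit.
\end{claim}

For $L>1$, the profile $\mathcal P_L$ has $\alpha=\eps$, $W(\omega)=(L-\omega)_+^2/2$ and
\[
p(\omega)=\begin{cases}1+L-\omega&\text{if }\omega\le L,\\ (1-(\omega-L)/2)_+^2&\text{if }\omega>L.\end{cases}
\]
Here $H''$ takes the values $1,\frac12,0$ in turn. We have $H(0)=1+L+L^2/2$, $-H'(0)=1+L$ and $-\partial_\omega\Psi(0,0,1)=1+\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
Use $\mathcal P_{\sqrt2}$, and let $H$ vanish on $[\omega_1,\infty)$. Let $\kappa=k-1$, let $q\ge1/\eps$ be a large constant, and let $B$ be a random $\kappa$-subset of a set $Y$ of size $q\kappa$. Put $f_0(S)=H(0)-H(|S|/\kappa)$ for $S\subseteq Y$, and on $Y+r$ put
\[
f(S)=H(0)-\Psi\bigl(|S\cap Y\setminus B|/\kappa,\ |S\cap B|/\kappa,\ 1[r\in S]\bigr).
\]
A query at $S\subseteq Y$ has the same answer for both functions if $|S|\ge(\omega_1+1)\kappa$ or $|S\cap B|\le\eps\kappa/2$. So it distinguishes them with probability at most
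\begin{equation}\label{eq:hide}
2^\kappa\bigl((\omega_1+1)/q\bigr)^{\eps\kappa/2}\le2^{-\kappa}.
\end{equation}
We have $f(B+r)=2+\sqrt2-O(\eps)$. On the other hand $f(r)\le1$, and each element of $Y\setminus B$ has gain at most $(1+\eps)/\kappa$ with respect to $r$. Since $\E|S_0\cap B|\le k/q$, we get $\E f(S_0+r)\le2+O(\eps)$. Lemma~\ref{lem:plant} now bounds the ratio by $2/(2+\sqrt2)+O(\eps)=2-\sqrt2+O(\eps)$.
\end{proof}

\section{General Hardness Results}\label{sec:hard}
We now let the ground set grow. The goal of this section is the following.

\begin{theorem}\label{thm:hard}
For every $\eps>0$ there is $\delta>0$ such that the following hold for large $k$ and every relaxed algorithm $\alg$.
\begin{enumerate}
\item[(a)] Let $\kappa$ be an integer with $4\log_2k\le\kappa\le\delta k$. Suppose that on inputs with $n\le k^22^{k/(\delta\kappa)}$, $\alg$ makes at most $2^{\kappa/2}$ marginal queries and has ratio $3-\sqrt6+\eps$. Then its sensitivity is at least $\delta k/\kappa$.
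\item[(b)] Suppose that on inputs with $n\le2^{k/\delta}$, $\alg$ makes at most $k^{\delta k}$ marginal queries and has ratio $15/26+\eps$. Then its sensitivity is at least $\delta k$.
\end{enumerate}
\end{theorem}

For $\mathrm{poly}(k,\log n)$ queries, part (a) applies with $\kappa=\Theta(\log k)$ and gives $\Omega(k/\log k)$. For $\mathrm{poly}(n)$ queries, it applies with $\kappa=\Theta(\sqrt k)$ and gives $\Omega(\sqrt k)$, and part (b) gives $\Omega(k)$.

We take many small copies of the warm-up instance and add a large set $U$ of labelled elements. Each copy holds one symbol of a key. An element of $U$ overlaps less with a copy if its label matches that symbol. The optimum uses a set $A$ hidden among the elements that match the whole key. An algorithm can recognize these elements, but it cannot output them stably, since a few deletions erase any given symbol.

\subsection{Hardness Preliminaries}
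Fix a profile. Let $Q$ solve $Q'=-H'-Q$ with $Q(0)=1-H'(0)$, so that $Q'(0)=-1$. Write $\psi=-\partial_\omega\Psi$. For $\sigma,\mu,\tau\ge0$ and $\xi,y,\rho\in[0,1]$, define
\begin{align*}
\Gamma&=\ee^{-\mu}Q(\sigma)+\int_0^\mu\ee^{u-\mu}\,\psi(\sigma+\tau+u,y,\rho)\,du,\\
\Delta(\sigma,\mu,\xi,\tau,y,\rho)&=\Psi(\sigma+\tau+\mu,y,\rho)+(1-\xi)\Gamma .
\end{align*}
The variables $\sigma$, $\mu$ and $\xi$ will count unmatched, matched and hidden elements of $U$. The next claim is proved in Appendix~\ref{app}.

\begin{claim}\label{cl:cell}
(i) $\Delta$ is a deficit. (ii) $\partial_\mu\Delta=\partial_\xi\Delta$ when $\xi=0$. (iii) $\Delta(\sigma,\mu,0,0,0,0)=(H+Q)(\sigma+\mu)$, which tends to $0$ as $\sigma+\mu\to\infty$.
\end{claim}

For part (a) we use $\mathcal P_{\sqrt6}$. For part (b) we use $\kappa=1$ and the profile $\alpha=1$, $p=0$, $W(\omega)=(4-\omega)_+^2/2$. With $V=H(0)+Q(0)$, the values we need are these.
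\[
\begin{array}{c|cccc}
 &V&W(\alpha)&\psi(0,0,1)&\Psi(\omega,1,1)\\\hline
\text{(a)}&6+2\sqrt6&\le3&1+\eps&O(\eps)\\
\text{(b)}&13&9/2&1&0
\end{array}
\]
Fix $\omega_1$ such that $H=0$ and $Q\le\eps$ on $[\omega_1,\infty)$. Then fix an integer $q\ge1/\eps$ for which~\eqref{eq:hide} holds.

\subsection{The Hard Functions}
Let $m=\lfloor(k-1)/(3\kappa)\rfloor$. For small $\delta$ we have $k/(m\kappa)\le3+\eps$. The ground set consists of $U=[q]^m\times[k^2]$, blocks $Y_1,\dots,Y_m$ of size $q\kappa$, and $r$. The \emph{label} of an element of $U$ is its component in $[q]^m$.

Fix a key $z\in[q]^m$, and let $U_i$ be the set of elements whose label has $z_i$ in position $i$. Let $A$ be a random $2m\kappa$-subset of $\{z\}\times[k^2]$. Let $B_i$ be a random $\kappa$-subset of $Y_i$, and let $B=\bigcup_iB_i$. For a set $S$, put
\begin{gather*}
\sigma_i=\frac{|S\cap U\setminus U_i|}{2m\kappa},\qquad
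\mu_i=\frac{|S\cap U_i\setminus A|}{2m\kappa},\qquad
t=\frac{|S\cap A|}{2m\kappa},\\
\tau_i=\frac{|S\cap Y_i\setminus B_i|}{\kappa},\qquad
y_i=\frac{|S\cap B_i|}{\kappa},\qquad \rho=1[r\in S],
\end{gather*}
and define
\[
f(S)=V-\frac1m\sum_{i=1}^m\max\Bigl\{\eps,\ \Delta\bigl(\sigma_i,\ \mu_i+\min\{t,\eps\},\ (t-\eps)_+,\ \tau_i,\ y_i,\ \rho\bigr)\Bigr\}.
\]
By Claim~\ref{cl:cell}(ii), the derivative of $\Delta(\cdots)$ in $t$ is continuous at $t=\eps$. So $\Delta(\cdots)$ is a deficit in $(\sigma_i,\mu_i,t,\tau_i,y_i,\rho)$. The minimum of a monotone submodular function and a constant is monotone submodular, and hence so is $f$. Also $f(\emptyset)=0$, and $f(e)=O(1/k)$ for $e\ne r$.

The \emph{reference function} $f^z$ is given by the same formula with $A=B=\emptyset$, on the ground set without $r$. By Claim~\ref{cl:cell}(iii), its restriction to the complement of $Y_i$ does not depend on $z_i$.

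\subsection{Sensitivity Analysis}
\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose that $\alg$ has sensitivity $\beta\le\eps k/(q\kappa)$.

We first check the hypothesis of Lemma~\ref{lem:plant} for $f_0=f^z$. Consider a query at $S\not\ni r$. If $|S\cap U|\ge(\omega_1+1)|A|$, both functions equal $V-\eps$ on $S$ and its supersets. Otherwise
\[
\Pr\bigl[|S\cap A|>\eps|A|/2\bigr]\le2^{|A|}\bigl((\omega_1+1)|A|/k^2\bigr)^{\eps|A|/2}=k^{-\Omega_\eps(k)}.
\]
Outside this event $t\le\eps$ for every set $S+e$, so the elements of $A$ are counted as ordinary matched elements. In part (a), as in~\eqref{eq:hide}, each $B_i$ affects the answer with probability at most $2^{-\kappa}$. In part (b) it never does, since $y_i\le\alpha$. Thus $\theta\le k2^{-\kappa}+k^{-\Omega_\eps(k)}$ in (a), and $\theta\le k^{-\Omega_\eps(k)}$ in (b). In both cases $\alg$ makes at most $\eps/\theta$ queries.

Now let $z$ be uniform and $S_0\sim\alg(f^z)$. After $Y_i$ is deleted, the output is independent of $z_i$, so it has at most $k/q$ elements in $U_i$ in expectation. Deleting $Y_i$ takes $q\kappa$ steps. Therefore
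\[
\E|S_0\cap U_i|\le k/q+q\kappa\beta\le2\eps k .
\]
As $S_0$ is independent of $B$, we also have $\E|S_0\cap B|\le\eps k$.

We bound $f(S_0+r)$ by $f(r)=W(\alpha)$ plus the individual gains with respect to $r$. An element of $Y_i\setminus B_i$ gains at most $\psi(0,0,1)/(m\kappa)$. An element of $U$ decreases the $i$th summand by at most $(\psi(0,0,1)-Q'(0))/(2m\kappa)$ if it is outside $U_i$, and by $O(1/k)$ in any case. Hence
\begin{align*}
\E f(S_0+r)&\le W(\alpha)+\frac{(1+\eps)k}{m\kappa}+O\Bigl(\frac1k\Bigr)\E\Bigl[|S_0\cap B|+\frac1m\sum_i|S_0\cap U_i|\Bigr]\\
&\le W(\alpha)+3+O(\eps).
\end{align*}
The set $A\cup B+r$ is feasible. For it, $\Delta(\cdots)\le\Psi(\eps,1,1)+\eps Q(0)=O(\eps)$, so $\OPT\ge V-O(\eps)$. Applying Lemma~\ref{lem:plant} for each $z$ and averaging, the ratio is at most $(W(\alpha)+3)/V+O(\eps)$. The main term is at most $6/(6+2\sqrt6)=3-\sqrt6$ in (a), and is $15/26$ in (b).
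\end{proof}

\section{Obtaining Sublinear Sensitivity}\label{sec:alg}
In this section we prove the following two results.

\begin{theorem}\label{thm:alg}
For every $\eps>0$ there are $\gamma>0$, a relaxed algorithm with ratio $3-\sqrt6-\eps$, and a strict algorithm with ratio $0.542$. Both run in polynomial time, make $\mathrm{poly}(k,\log n)$ marginal queries, and have sensitivity $O_\eps(k^{1-\gamma})$ for all $n$.
\end{theorem}

\begin{theorem}\label{thm:dense}
For all $\eps>0$ and $C\ge1$ there is a strict polynomial-time algorithm for inputs with $n\le Ck$ that has ratio $2-\sqrt2-\eps$ and sensitivity $O_{\eps,C}(\log k)$.
\end{theorem}

For bounded $k$ the greedy algorithm suffices. For large $k$ we use a parameter $s\in(1/\sqrt2,1)$, and the ratio in Theorem~\ref{thm:alg} will be $1/(1+s)-O(\eps)$. Put
\[
T=\frac{s^3}{2s^2-1},\qquad v=\frac{(1-s^2)^2}{s^3},\qquad\Lambda=\frac{s}{1-s^2}.
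\]
Direct substitution gives
\begin{equation}\label{eq:par}
\frac sT+v\Lambda=1,\qquad\frac{s^2}{2T}+\frac{v\Lambda^2}2=s,\qquad\frac1T+v=s .
\end{equation}
So $w(\sigma)=\frac1T1[\sigma\le s]+v\,1[\sigma\le\Lambda]$ is a probability density on $\mathbb R_+$ with mean $s$. The relaxed algorithm uses $s=\sqrt{2/3}$, for which $T=2s$ and $1/(1+s)=3-\sqrt6$. The strict algorithm uses $s=0.845$, for which $T<\sqrt2$ and $1/(1+s)>0.542$.

\subsection{Plentiful Elements}
For $y\in\mathbb R_+^E$ define
\[
D(y)=\int_0^\infty w(\sigma)\nabla\hat f(\sigma y)\,d\sigma,\qquad
\Theta(y)=\langle D(y),y\rangle=\frac{\hat f(sy)}T+v\hat f(\Lambda y).
\]
We do not yet know how much to spend on plentiful elements, so we prepare a vector for every budget in $\mathcal G=\{\eps k,2\eps k,\dots,(1+\eps)k\}$. Algorithm~\ref{alg:core} does this with pools of size $N_0=\lceil k^{1+2\gamma}\rceil$. The pools that it keeps form the \emph{core} $K$, of size at most $N=|\mathcal G|N_0$. The random choice of $\nu$ keeps the number of samples from reacting to a change in $n$.

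\begin{algorithm}[t]
\caption{\textsc{Core}}\label{alg:core}
Add $N_0$ dummy elements of value zero\;
Draw $\nu$ uniformly from $\lceil\log_2n\rceil+\{k+1,\dots,2k\}$, and let $J=\lceil\eps^{-2}k\ln k\rceil$\;
\For{$a\in\mathcal G$}{
 $y_0\gets0$\;
 \For{$j=0,\dots,J-1$}{
  Let $\tilde D^j$ be the average vector of gains at $\nu k^2/\eps^2$ independent sets $\Po(\sigma y_j)$, $\sigma\sim w$\;
  Let $\Pi_j$ be the $N_0$ elements with the largest $\tilde D^j_e$\;
  Draw $e_j$ uniformly from $\Pi_j$, and set $y_{j+1}\gets(1-\eps/a)y_j+\eps1_{e_j}$\;
 }
 Choose $j$ minimizing $a\tilde D^j_{e_j}-\langle\tilde D^j,y_j\rangle$\;
 $(y^a,\lambda^a,\Pi^a)\gets(y_j,\tilde D^j_{e_j},\Pi_j)$\;
}
\Return $(y^a,\lambda^a)_{a\in\mathcal G}$ and $K=\bigcup_a\Pi^a$\;
\end{algorithm}

\begin{lemma}\label{lem:core}
We always have $|y^a|\le a$. With probability at least $1-1/k$, for all $a\in\mathcal G$ and $e\notin K$,
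\begin{equation}\label{eq:core}
D_e(y^a)\le\lambda^a+\eps\OPT/k\qquad\text{and}\qquad a\lambda^a\le\Theta(y^a)+O(\eps)\OPT .
\end{equation}
The runs on $f$ and $f^{\setminus e^*}$ can be coupled so that, except with probability $O_\eps(k^{-2\gamma}\log k)$, they return the same pairs $(y^a,\lambda^a)$ and cores with $|K\bigtriangleup K'|\le2|\mathcal G|$.
\end{lemma}
\begin{proof}
The norm bound follows by induction on $j$. Gains lie in $[0,\OPT]$, so by Hoeffding's inequality all estimates are within $\eps\OPT/k$ of their means with probability at least $1-1/k$. Assume this. The first inequality of~\eqref{eq:core} follows from the choice of the pools.

The function $\Phi(y)=\int w(\sigma)\hat f(\sigma y)\,d\sigma/\sigma$ has gradient $D$. For $|y|\le2k$ we have $\Theta(y)=O(\OPT)$ and, splitting the integral at $1/k$, $\Phi(y)=O(\OPT\ln k)$. Let $\theta=\eps/a\le1/k$. Shrinking $y_j$ lowers $\Phi$ by
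\[
\int_{1-\theta}^1\Theta(ty_j)\frac{dt}t\le\frac{\theta}{1-\theta}\Theta(y_j).
\]
Adding $\eps1_{e_j}$ then raises it by at least $\eps\ee^{-\Lambda\eps}D_{e_j}(y_j)$. Summing over $j$ gives
\[
\frac1J\sum_j\Bigl(\ee^{-\Lambda\eps}aD_{e_j}(y_j)-\frac{\Theta(y_j)}{1-\theta}\Bigr)\le\frac{a\Phi(y_J)}{\eps J}=O(\eps)\OPT .
\]
So some $j$ has $aD_{e_j}(y_j)-\Theta(y_j)\le O(\eps)\OPT$. The estimates change this quantity by $O(\eps)\OPT$, which gives the second inequality.

The two runs can use the same $\nu$ except with probability $1/k$. While their draws $e_j$ agree, they can sample the same sets. Their estimates then agree outside $e^*$, and their pools differ by at most one exchange. So each draw disagrees with probability at most $1/N_0$, and there are $|\mathcal G|J$ draws. The final choice of $j$ depends only on the draws and on the estimates of drawn elements.
\end{proof}

\subsection{Heavy Elements}
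On the core we use multiplicative updates. The next lemma shows that one update enlarges a perturbation by only a constant factor. We need $O_\eps(\log(2N/k))$ updates, so the total factor is $(2N/k)^{O_\eps(1)}$. We write $\mathcal L$ for any bound of this form.

\begin{lemma}\label{lem:lip}
Let $h$ be monotone submodular with $h(\emptyset)=0$ and marginals at most $M$, and let $d(x)=\int_0^1\nabla\hat h(tx)\,dt$. Then $\langle d(x),x\rangle=\hat h(x)$, and for all $x,x'\ge0$,
\[
\sum_e\min\{x_e,x'_e\}\,|d_e(x)-d_e(x')|\le M|x-x'| .
\]
\end{lemma}
\begin{proof}
The identity is the fundamental theorem of calculus. The Jacobian of $d$ is symmetric and non-positive. So for $u\ge0$ and every $j$,
\[
\sum_eu_e|\partial_jd_e(u)|=-\int_0^1t\,\frac{d}{dt}\partial_j\hat h(tu)\,dt=d_j(u)-\partial_j\hat h(u)\le M .
\]
Now integrate along the segment from $x$ to $x'$, on which $u_e\ge\min\{x_e,x_e'\}$.
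\end{proof}

The lemma needs bounded marginals, so we will truncate $f$. The following lemma, proved in Appendix~\ref{app}, supplies a level for the truncation and a small vector that recovers the value lost by it.

\begin{lemma}\label{lem:cover}
There is a randomized procedure \textsc{Cover} that, given $K$ with $k\le|K|\le N$, returns $M_0=O(\OPT/(\eps^2k))$ and $z\in\mathbb R_+^K$ with $|z|\le28\eps k$ such that
\[
\Pr\bigl[f_{\Po(z)}(e)>M_0\bigr]\le\eps\qquad\text{for every }e\in K,
\]
where the probability is over $\Po(z)$ only. If $|K\bigtriangleup K'|=O_\eps(1)$, the two runs can be coupled so that $M_0=M_0'$ and $|z-z'|\le\mathcal L$, except with probability $\mathcal L\log N/k$.
\end{lemma}

\subsection{Scarce Elements}
Let $M=\max\{M_0/\eps,\max_a\lambda^a\}$. For $a\in\mathcal G$ define
\[
h^a(S)=\E\bigl[(f_{\Po(sy^a)})^M(S)\bigr],\qquad d^a(x)=\int_0^1\nabla\hat h^a(tx)\,dt .
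\]
We divide the budget between the core and an extra coordinate $\star$, which stands for everything outside the core. A \emph{division} is a non-negative vector $\bar x=(x_\star,x)$ on $\{\star\}\cup K$ with $|\bar x|=k$.

Write $x_\star/(\eps k)=i+\theta$ with $i$ an integer and $0\le\theta<1$. Let the random budget $a(\bar x)$ be $(i+1)\eps k$ with probability $1-\theta$, and $(i+2)\eps k$ otherwise. Then $x_\star\le a(\bar x)\le x_\star+2\eps k$. The \emph{prices} of $\bar x$ are
\[
\pi_\star(\bar x)=\E\lambda^{a(\bar x)},\qquad\pi_e(\bar x)=\E\,d_e^{a(\bar x)}(Tx)\quad(e\in K).
\]
They lie in $[0,M]$. Algorithm~\ref{alg:main} runs multiplicative weights on these prices, with the convention $0/0=0$.

\begin{algorithm}[t]
\caption{\textsc{StableMaximize}}\label{alg:main}
Run \textsc{Core}, and then run \textsc{Cover} on $K$\;
Let $\bar x^1$ be the division with $x^1_e=k/(2N)$ for $e\in K$\;
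\For{$i=1,\dots,I=\lceil\eps^{-8}\ln(2N/k)\rceil$}{
 Let $\bar x^{i+1}$ be the division with $\bar x^{i+1}_e\propto\bar x^i_e\exp(\eps^4\pi_e(\bar x^i)/M)$\;
}
Draw $i$ uniformly from $[I]$, draw $a=a(\bar x^i)$, and put $x=x^i$, $y=y^a$\;
\emph{Strict:} let $u=y+x$\;
\emph{Relaxed:} let $u$ be $sy+\frac T2x$, $sy+Tx$ or $\Lambda y$, with probabilities proportional to $1$, $\frac1T$ and $v$\;
Draw $S=\Po\bigl((u+z)/(1+31\eps)\bigr)$ and discard the dummy elements\;
\emph{Strict:} keep only the first $k$ elements of $S$ in a uniformly random order\;
\Return $S$\;
\end{algorithm}

\subsection{Approximation Analysis}
Condition on the outputs of \textsc{Core} and \textsc{Cover}, and assume~\eqref{eq:core}. Then $\lambda^a=O(\OPT/(\eps k))$, so $M=O(\OPT/(\eps^3k))$.

Let $O$ be an optimal set, $B=O\cap K$ and $A=O\setminus K$. Let $\bar o$ be the division $(k-|B|,1_B)$. Build $R\subseteq B$ by repeatedly adding an element of $B$ whose gain exceeds $M$, for as long as one exists. Then $M|R|\le f(R)\le\OPT$, and $f_R(e)\le M$ for all $e\in B$. Put $g(S)=f(S\cup R)$.

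\begin{lemma}\label{lem:heavy}
For every $u\ge0$ we have $\hat f(u+z)\ge\hat g(u)-2\eps\OPT$.
\end{lemma}
\begin{proof}
Let $Z=\Po(z)$ and $R_Z=\{e\in R:f_Z(e)\le M_0\}$. The value $f(R_Z)$ is at least the sum of the gains that its elements had when they entered $R$. By Lemma~\ref{lem:cover}, $\E f(R_Z)\ge(1-\eps)f(R)$. Hence
\[
\E f_Z(R)\le M_0|R|+f(R)-\E f(R_Z)\le2\eps\OPT .
\]
It remains to note that $f(X\cup Z)\ge f(X\cup R)-f_Z(R)$ for every $X$.
\end{proof}

\begin{lemma}\label{lem:cert}
For every division $\bar x$, with $y=y^{a(\bar x)}$,
\[
(1-O(\eps))\OPT\le\E\Bigl[\hat g\bigl(sy+\tfrac T2x\bigr)+\tfrac1T\hat g(sy+Tx)+v\hat f(\Lambda y)\Bigr]+\langle\pi(\bar x),\bar o-\bar x\rangle .
\]
\end{lemma}
\begin{proof}
Fix $a=a(\bar x)$. For every $\sigma$, submodularity gives
\[
\OPT\le\E g(B\cup\Po(\sigma y))+\sum_{e\in A}\partial_e\hat f(\sigma y).
\]
The first term is concave in $\sigma$. Averaging over $\sigma\sim w$, which has mean $s$, and using~\eqref{eq:core}, we get
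\begin{equation}\label{eq:one}
(1-\eps)\OPT\le\E g(B\cup\Po(sy))+(k-|B|)\lambda^a .
\end{equation}

Let $Y=\Po(sy)$ and $X=\Po(\tau x)$ be independent. For $e\in B$, the gain $g_{Y\cup X}(e)$ is at most $\min\{M,f_{Y\cup X}(e)\}$. By~\eqref{eq:trunc} applied to $f_Y$, its expectation is at most $\partial_e\hat h^a(\tau x)$. Therefore
\[
\E g(B\cup Y)\le\hat g(sy+\tau x)+\sum_{e\in B}\partial_e\hat h^a(\tau x).
\]
Averaging over $\tau\in[0,T]$ and using concavity in $\tau$, we get
\begin{equation}\label{eq:two}
\E g(B\cup Y)\le\hat g\bigl(sy+\tfrac T2x\bigr)+\sum_{e\in B}d^a_e(Tx).
\end{equation}
In expectation over $a$, the last terms of~\eqref{eq:one} and~\eqref{eq:two} sum to $\langle\pi(\bar x),\bar o\rangle$.

It remains to bound $\langle\pi(\bar x),\bar x\rangle$. By~\eqref{eq:core} and Lemma~\ref{lem:lip},
\begin{align*}
x_\star\lambda^a\le a\lambda^a&\le\tfrac1T\hat f(sy)+v\hat f(\Lambda y)+O(\eps)\OPT,\\
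\langle d^a(Tx),x\rangle=\tfrac1T\hat h^a(Tx)&\le\tfrac1T\hat f(sy+Tx)-\tfrac1T\hat f(sy).
\end{align*}
When we add these, $\hat f(sy)$ cancels. The lemma follows because $\hat f\le\hat g$.
\end{proof}

For payoffs in $[0,M]$ and step size $\eta\le1$, the standard guarantee for multiplicative weights (see~\cite{AHK}) is
\[
\sum_{i=1}^I\langle\pi(\bar x^i),\bar o-\bar x^i\rangle\le M\Bigl(\frac1\eta\sum_e\bar o_e\ln\frac{\bar o_e}{\bar x^1_e}+\eta kI\Bigr).
\]
Here $\eta=\eps^4$ and $\bar o_e/\bar x_e^1\le2N/k$. So the average over $i$ is at most $2\eps^4kM=O(\eps)\OPT$, and the pair $(x,y)$ drawn by the algorithm satisfies
\begin{equation}\label{eq:main}
(1-O(\eps))\OPT\le\E\Bigl[\hat g\bigl(sy+\tfrac T2x\bigr)+\tfrac1T\hat g(sy+Tx)+v\hat f(\Lambda y)\Bigr].
\end{equation}
Whether or not~\eqref{eq:core} holds, $|y|+|x|+|z|\le(1+30\eps)k$.

\paragraph{The relaxed algorithm.}
By~\eqref{eq:par}, the three weights in~\eqref{eq:main} sum to $1+s$. So
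\begin{equation}\label{eq:val}
\E\hat g(u)\ge(1-O(\eps))\OPT/(1+s).
\end{equation}
The mean coefficient of $y$ in $u$ is $(s+s/T+v\Lambda)/(1+s)=1$, and that of $x$ is $(T/2+1)/(1+s)=1$. Hence $\E|S|\le k(1+30\eps)/(1+31\eps)$. By Lemma~\ref{lem:heavy} and concavity along rays, $\E f(S)\ge(1/(1+s)-O(\eps))\OPT$.

\paragraph{The strict algorithm.}
As $T\le\sqrt2$, we have $T/2+1\le1+1/T$. Concavity in the direction $x$ therefore bounds the first two terms of~\eqref{eq:main} by $(1+1/T)\hat g(sy+x)$. The third term is at most $v\hat g(\Lambda y+x)$. Concavity in the direction $y$ and~\eqref{eq:par} bound the total by $(1+s)\hat g(y+x)$. So~\eqref{eq:val} holds again, and so does the bound on $\E f(S)$. Keeping $k$ elements loses at most $\OPT\cdot\E(|S|-k)_+/k\le\OPT/\sqrt k$, because $|S|$ has mean and variance at most $k$ given $u$ and $z$.

\medskip
In both cases the failure of~\eqref{eq:core} costs at most $\OPT/k$.

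\subsection{Sensitivity Analysis}
\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The ratios were proved above. For the sensitivity, couple the runs on $f$ and $f^{\setminus e^*}$ by Lemmas~\ref{lem:core} and~\ref{lem:cover}. We always have $|u+z|=O(k)$, so a failed coupling costs $O(k)$.

If both couplings succeed, the runs have the same $M$ and the same pairs $(y^a,\lambda^a)$. A zero coordinate stays zero under the updates. We may therefore regard both runs as iterating the same map on divisions of $\{\star\}\cup K\cup K'$, from starting points at distance $O_\eps(1)$. The laws of $a(\bar x)$ and $a(\bar x')$ have total variation distance at most $|x_\star-x'_\star|/(\eps k)$. Together with Lemma~\ref{lem:lip}, this gives
\[
\sum_e\min\{\bar x_e,\bar x'_e\}\,|\pi_e(\bar x)-\pi_e(\bar x')|\le(1+1/\eps)M|\bar x-\bar x'| .
\]
So the update is $O(1/\eps)$-Lipschitz in $\ell_1$ before normalization. Rescaling vectors of norm at least $k$ to norm $k$ is $2$-Lipschitz. Hence the two divisions are within $\mathcal L$ of each other in every round.

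Let the runs share $i$, the three-way choice and the random order. They draw the same $a$ except with probability $\mathcal L/k$. Using one uniform number per element, their sets $S$ then differ in at most $\mathcal L$ elements in expectation. Keeping the first $k$ at most doubles this. The sensitivity is thus
\[
O_\eps(k^{1-2\gamma}\log k)+(2N/k)^{O_\eps(1)}\log k .
\]
Since $N/k=O_\eps(k^{2\gamma})$, this is $O_\eps(k^{1-\gamma})$ for small enough $\gamma$.

Finally, \textsc{Core} makes $\mathrm{poly}(k,\log n)$ marginal queries. The remaining steps involve $O(k^2)$ elements and use only vectors of the form $d$. These are expectations of bounded marginals of truncations, which we estimate by sampling. The Lipschitz bounds here and in the proof of Lemma~\ref{lem:cover} enlarge estimation errors by a factor $\mathrm{poly}(k)$. So $\mathrm{poly}(k)$ samples bring the output within total variation distance $k^{-4}$ of the one analyzed. This changes the value by $o(\OPT)$, and the expected size and the sensitivity by $o(1)$.
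\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Skip \textsc{Core}. Let $K$ be $E$ together with $k$ dummy elements, and take $N=\lceil(C+1)k\rceil$, $y^a=0$, $\lambda^a=0$ and $T=\sqrt2$. Then~\eqref{eq:core} holds trivially, the parameters $s,v,\Lambda$ play no role, and the third term of~\eqref{eq:main} is zero. The other two sum to at most $(1+1/\sqrt2)\hat g(x)$, so the strict algorithm has ratio $2-\sqrt2-O(\eps)$. Only the second term of the sensitivity bound remains, and it is $O_{\eps,C}(\log k)$.
\end{proof}

\section{Conclusion}\label{sec:con}
For algorithms based on marginal gains, the best ratio with sensitivity $k^{1-\Omega(1)}$ falls from $2-\sqrt2$ to about $0.55$ once the ground set may be large. For relaxed algorithms the new threshold is exactly $3-\sqrt6$. For strict algorithms we only know that it lies between $0.542$ and $3-\sqrt6$. If $\mathrm{poly}(n)$ queries are allowed, we only know that it lies between $0.542$ and $15/26$.

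Our hard ground sets have superpolynomial size. It would be interesting to know whether $2-\sqrt2$ can still be reached in polynomial time when $n=\mathrm{poly}(k)$, and how the threshold $3-\sqrt6$ changes with the curvature.

\appendix
\section{Deferred Proofs}\label{app}

\subsection{Claim~\ref{cl:psi}}
\begin{proof}
The functions $p$, $W$ and $H$ are non-increasing, since they are convex and eventually zero.

The derivative $\partial_\rho\Psi=-W(\omega+\alpha)$ is non-positive, is non-decreasing in $\omega$, and does not depend on $y$ or $\rho$.

The derivative $\partial_y\Psi$ equals $H'(\omega+y)$ for $y<\alpha$ and $-p(\omega+\alpha)$ for $y>\alpha$. It is non-positive and non-decreasing in $\omega$. It is non-decreasing in $y$ because $H$ is convex and $H'\le-p$.

It remains to treat $\omega$ alone. For $y\le\alpha$,
\[
\partial_\omega^2\Psi\ge W''(\omega+y)-W''(\omega+\alpha)\ge0 .
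\]
For $y>\alpha$ we have $\Psi=(1-y+\alpha)p(\omega+\alpha)+(1-\rho)W(\omega+\alpha)$. So $\Psi$ is convex in $\omega$. As it vanishes for large $\omega$, it is also non-increasing in $\omega$.
\end{proof}

\subsection{Claim~\ref{cl:cell}}
\begin{proof}
We start with $Q$. The function $\chi=-Q'$ satisfies $\chi'=H''-\chi$ and $\chi(0)=1$, so
\[
\chi(\sigma)=\ee^{-\sigma}+\int_0^\sigma\ee^{u-\sigma}H''(u)\,du .
\]
This is a weighted average of $1$ and of values $H''(u)$ with $u\le\sigma$. Hence $\chi\ge H''\ge0$ and $\chi'\le0$, and $\chi$ tends to $0$. It follows that $Q=\chi-H'$ is convex, non-increasing, at least $-H'$, and tends to $0$.

Write $\omega=\sigma+\tau$, and suppress the arguments $y$ and $\rho$. Integration by parts gives
\[
\Delta=\xi\,\Psi(\omega+\mu)+(1-\xi)\Bigl[\ee^{-\mu}\bigl(Q(\sigma)+\Psi(\omega)\bigr)+\int_0^\mu\ee^{u-\mu}\Psi(\omega+u)\,du\Bigr].
\]
For fixed $\mu$ and $\xi$, this is a non-negative combination of deficits in $(\sigma,\tau,y,\rho)$.

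For the other two variables, $\partial_\mu\Gamma=\psi(\omega+\mu)-\Gamma$ gives
\[
-\partial_\xi\Delta=\Gamma,\qquad-\partial_\mu\Delta=\xi\,\psi(\omega+\mu)+(1-\xi)\Gamma .
\]
This proves (ii). By Claim~\ref{cl:psi}, $\psi$ is non-negative and non-increasing in all its arguments, so $\Gamma$ is non-increasing in $\sigma,\tau,y,\rho$. Moreover $Q(\sigma)\ge-H'(\sigma)=\psi(\sigma,0,0)$. Thus $\Gamma$ is a weighted average of numbers that are all at least $\psi(\omega+\mu)$. Therefore $\Gamma\ge\psi(\omega+\mu)\ge0$ and $\partial_\mu\Gamma\le0$. Both displayed expressions are then non-negative and non-increasing in every variable, which proves (i).

If $\tau=y=\rho=0$, then $\Gamma$ and $Q(\sigma+\mu)$ solve the same linear differential equation in $\mu$ with the same initial value. So they are equal, which proves (iii).
\end{proof}

\subsection{Lemma~\ref{lem:cover}}
\begin{proof}
We first define a vector $z^M$ for each level $M>0$, and then choose the level.

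\emph{A fixed level.} Let $h=f^M/M$, and let $d$ be as in Lemma~\ref{lem:lip}. Put $\phi(t)=\min\{1,(4t-2)_+\}$. Start from $x_e=\eps^2k/N$ on $K$, and apply the simultaneous update
\[
x_e\gets x_e\bigl(1+\phi(d_e(x))\bigr)
\]
a total of $\lceil\log_2(2N/(\eps^2k))\rceil$ times. Call the result $z^M$. By Lemma~\ref{lem:lip} the update is $6$-Lipschitz in $\ell_1$. So the vectors obtained from $K$ and $K'$ are within $\mathcal L$ of each other.

The value $d_e(x)$ never increases. So either $d_e(z^M)\le3/4$, or $x_e$ doubled in every round and $z^M_e\ge2$. In both cases $\partial_e\hat h(z^M)\le3/4$. By~\eqref{eq:trunc},
\begin{equation}\label{eq:cov}
\Pr\bigl[f_{\Po(z^M)}(e)>M\bigr]\le3/4\qquad(e\in K).
\end{equation}

To bound the norm, use $\Phi(x)=\int_0^1\hat h(tx)\,dt/t$, whose gradient is $d$. Mass is added only where $d_e(x)\ge1/2$. For $x'\le2x$ we have $d(x')\ge d(2x)\ge d(x)/2$. Hence $\Phi(z^M)\ge(|z^M|-\eps^2k)/4$. Splitting the integral at $1/8$ gives $\Phi(z^M)\le|z^M|/8+3\hat h(z^M)$. Together these yield
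\begin{equation}\label{eq:mass}
|z^M|\le2\eps^2k+24\,\hat h(z^M).
\end{equation}

\emph{Choosing the level.} Draw one of the $\lceil\eps^2k\rceil$ elements of $K$ with the largest singleton values uniformly at random, and let $b$ be its value. At most $\eps^2k$ elements of $K$ have a value above $b$. If $b=0$, take $M_0=0$, and let $z^0$ be $2$ on the elements of positive value and $0$ elsewhere. Then~\eqref{eq:cov} holds.

If $b>0$, consider the levels $2^ib$ with $|i|\le\lceil\log_2N\rceil$. At the top level $h(K)\le\eps^2k+1$, so $|z^M|\le27\eps^2k$ by~\eqref{eq:mass}. Draw $\theta$ uniformly from $[27\eps^2k,28\eps^2k]$. Let $M_0$ be the smallest level with $|z^{M_0}|\le\theta$.

If $M_0$ is the bottom level, then $M_0\le b/N\le\OPT/k$. Otherwise $x=z^{M_0/2}$ has $|x|>27\eps^2k$, and~\eqref{eq:mass} at level $M_0/2$ gives
\[
|x|\le26\,\hat h(x)\le52\,(1+|x|/k)\,\OPT/M_0 .
\]
So $M_0=O(\OPT/(\eps^2k))$ in every case.

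We return $M_0$ and $z=z^{M_0}/\eps$, so that $|z|\le28\eps k$. The set $\Po(z)$ is a union of $1/\eps$ independent copies of $\Po(z^{M_0})$. By~\eqref{eq:cov} and submodularity, the gain of $e$ exceeds $M_0$ with probability at most $(3/4)^{1/\eps}\le\eps$.

\emph{Stability.} The runs on $K$ and $K'$ can draw the same element except with probability $O_\eps(1/k)$. Let them also share $\theta$. They then choose the same level unless $\theta$ separates their two values of $|z^M|$ at one of the $O(\log N)$ levels. This has probability at most $\mathcal L\log N/k$.
\end{proof}

\end{document}
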